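# PRIVATE EVOLUTION FOR IPM OPTIMIZATION: OPTIMAL RATES FROM PAIRWISE SELECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Private Evolution (PE) builds differentially private (DP) synthetic data by alternating public variation with private selection. For integral probability metrics (IPMs) induced by linear queries, the best previous PE guarantee is $\widetilde O((d^2/(n\varepsilon))^{1/3})$, and it relies on reconstructing each dataset outside the variation pool. We obtain the minimax rate $O(\sqrt{d\log(1/\delta)}/(n\varepsilon))$ with no reconstruction. Each round draws two projected Gaussian variations and keeps one by the exponential mechanism. The same algorithm attains the minimax rate $O(d/(n\varepsilon))$ under pure DP. With mirrored variations, its leading constant under concentrated DP is asymptotically optimal among all private algorithms. Its number of variations is of optimal order among selection-only methods, unless the error is exponentially small in $d$. A variant replaces $\sqrt d$ by the Gaussian width of the queries. Finally, we extend the result to nonlinear queries that can be maximized efficiently. This gives polynomial-time PE at the optimal large-sample rate for the class of all quadratic queries on the ball.

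## 1 INTRODUCTION

A private synthetic dataset $S'$ is useful when it answers the relevant queries almost as the sensitive dataset $S$ does. For a query class $\mathcal F$, the largest error $D_{\mathcal F}(S,S')$ is an integral probability metric. Lipschitz queries give the 1-Wasserstein distance, whose private sample complexity is exponential in the dimension. Smaller classes need far fewer samples.

Private Evolution (Lin et al., 2023) produces $S'$ through a public API that generates variations of records. The sensitive data only decide which variations survive. Anonymous (2026) studied whether this process benefits from a small query class. They showed that greedy selection on the target IPM can stall, even for linear queries. Their main positive result, Theorem 4.2 of that paper, uses the squared distance between means as a surrogate. It runs private Frank–Wolfe on each variation pool and then constructs a dataset with the resulting mean. On a domain of radius $R$, with pools of polynomial size, the error is

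$$\widetilde O\left(R\Big(\frac{d^2\sqrt{\log(1/\delta)}}{n\varepsilon}\Big)^{1/3}\right).$$

Adding Gaussian noise to the mean is much more accurate. One could release such a noisy mean and then move a population toward it, but that would say nothing about private selection. We therefore ask:

*How much accuracy is lost when the sensitive data are used only to choose between variations?*

For linear queries, essentially none. On a domain of diameter $D$, Theorem 4.1 gives a $\rho$-zCDP algorithm with

$$\mathbb E\|m(S')-m(S)\|^2\le(1+\kappa)^5\,\frac{dD^2}{2\rho n^2}$$

for any fixed $\kappa\in(0,1]$, where $m(\cdot)$ is the mean. Apart from the factor $(1+\kappa)^5$, this is exactly the error of the Gaussian mechanism. This bound uses one mirrored pair of variations per round, and independent pairs double it. The sample size needed for error $\alpha R$ falls from $\widetilde O(d^2/(\varepsilon\alpha^3))$ to $O(\sqrt{d\log(1/\delta)}/(\varepsilon\alpha))$. Section 3 gives corresponding lower bounds on the error and on the number of variations.

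Two ideas drive the proof. First, replacing one record shifts the mean in a single direction, which stays the same throughout the run. The total privacy loss is therefore governed by the operator norm of a matrix built from the candidates. Round-by-round composition pays its trace, which can be $d$ times larger. Second, the outcome of a soft comparison has an upper bound that is monotone in both candidates' objective values and is tight to second order. Projecting the variations then preserves the progress bound, so reconstruction is unnecessary.

Section 5 treats nonlinear queries, a direction left open by Anonymous (2026). It covers their quadratic hard instance, quadratic queries on the ball, and a range of smooth query classes.

### 1.1 Related work

**Theory of Private Evolution.** Lin et al. (2023) and González et al. (2025) prove convergence in Wasserstein distance. McMillan et al. (2026) replace the ambient dimension by intrinsic dimensions of the API and also study clustered data. To our knowledge, Anonymous (2026) gives the only earlier PE rate for linear IPMs that is polynomial in $d$.

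**Private selection and random search.** PrivGene (Zhang et al., 2013) uses the fact that choosing among similar candidates has low sensitivity. DPZero (Zhang et al., 2024) uses the small sensitivity of a finite difference in a random direction. Fitzsimons (2026) selects the sign of a public random query by a two-point exponential mechanism. Our accounting combines the bounded-range estimate of Cesar & Rogers (2021) with a matrix form of a privacy filter (Rogers et al., 2016; Feldman & Zrnic, 2021). Mirrored sampling comes from evolution strategies (Brockhoff et al., 2010). Our tail bound is a drift argument in the style of Hajek (1982).

**Optimal rates outside evolution.** On the unit ball, the orders $d/(n\varepsilon)$ and $\sqrt{d\log(1/\delta)}/(n\varepsilon)$ are the known minimax rates for the mean in the usual parameter ranges (Hardt & Talwar, 2010; Bun et al., 2014; Steinke & Ullman, 2016). Ding et al. (2026a;b) obtain rates for many nonlinear IPMs by releasing noisy moments and fitting a dataset to them. We do not claim these statistical rates as new. Our contribution is to attain such rates by private selection.

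## 2 NOTATION AND PROBLEM SETUP

The domain $\mathcal X\subset\mathbb R^d$ is convex and compact with diameter at most $D$, and $\Pi$ is the Euclidean projection onto it. For a dataset $P$, let $m(P)$ be its mean and $f(P)$ the average of $f$ over it. Set $D_{\mathcal F}(S,P)=\sup_{f\in\mathcal F}|f(S)-f(P)|$.

The sensitive dataset is $S\in\mathcal X^n$. We write $\mu=m(S)$ and $H(y)=\frac12\|y-\mu\|^2$. For a bounded set $\mathcal A\subset\mathbb R^d$, the linear class $\mathcal F_{\mathcal A}=\{\langle a,\cdot\rangle:a\in\mathcal A\}$ satisfies

$$D_{\mathcal F_{\mathcal A}}(S,P)\le\sup_{a\in\mathcal A}\|a\|\cdot\|m(P)-\mu\|,$$

with equality when $\mathcal A$ is the unit ball. The letters $C,c$ denote positive universal constants.

**Definition 2.1 (Concentrated DP; Bun & Steinke, 2016).** *An algorithm is $\rho$-zCDP if, for all datasets differing in one record and all $\lambda>1$, the Rényi divergence of order $\lambda$ between its output laws is at most $\lambda\rho$.*

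Such an algorithm is $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP (Bun & Steinke, 2016, Proposition 1.3).

**Evolution algorithms.** A projected variation of $y$ at scale $\sigma$ is $\Pi(y+\sigma\xi)$, where $\xi$ is drawn from a public law. An algorithm is *selection-only* if every record it holds is an initial record or a projected variation of a record it held earlier.

**Gaussian pairs.** For independent $\zeta,\xi\sim N(0,I_d)$ and $\nu\in\{\frac12,1\}$, a *$\nu$-pair* is

$$\xi^1=\sqrt{1-\nu}\,\zeta+\sqrt\nu\,\xi,\qquad \xi^2=\sqrt{1-\nu}\,\zeta-\sqrt\nu\,\xi.$$

Both vectors are standard Gaussian. For $\nu=\frac12$ they are independent, as in the model of Anonymous (2026). For $\nu=1$ they are mirrored.

## 3 PRIVACY AND SELECTION EACH IMPOSE A LIMIT

We first establish the benchmarks for our algorithm. The following bound holds for every private method and keeps track of the constant. It is an averaged form of the argument of Chapman & Robbins (1951).

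**Proposition 3.1 (Error).** *Let $\phi:\mathcal X\to\mathbb R^p$. Suppose there are $q\le n$ pairs $x_j,x_j'\in\mathcal X$ whose differences $\phi(x_j)-\phi(x'_j)$ are orthogonal and have length $\ell>0$. Then every $\rho$-zCDP algorithm with output $S'$ satisfies*

$$\sup_S\big(\mathbb E\|\phi(S')-\phi(S)\|^2\big)^{1/2}\ge\frac{\sqrt q\,\ell/n}{\sqrt{e^{2\rho}-1}+2\sqrt q/\lfloor n/q\rfloor}.$$

For the mean on a ball, take $q=d$ and $\ell=D$. As $n\to\infty$, the mean squared error is at least

$$(1-o(1))\frac{dD^2}{(e^{2\rho}-1)n^2},\tag{1}$$

and $e^{2\rho}-1\sim2\rho$ as $\rho\to0$.

The second bound holds without privacy. It adapts the hit-and-run argument of Jägersküpper (2007) to projected variations and to population means.

**Proposition 3.2 (Variations).** *Let $\mathcal X$ be the unit ball with $d\ge5$. Let all initial records equal $y_0$, and let $\mu$ be a unit vector orthogonal to $y_0$. Any selection-only algorithm that draws $N$ Gaussian variations, with adaptive parents and scales, outputs a dataset $S'$ with*

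$$\mathbb E\|m(S')-\mu\|\ge\tfrac12e^{-N/(d-4)}.$$

*This holds for every output size, even if $\mu$ is known and a mirrored pair counts as one draw.*

Error $\alpha$ therefore requires $(d-4)\log(1/(2\alpha))$ variations. The proofs are in Appendices A.1 and A.2.

## 4 AN OPTIMAL PRIVATE EVOLUTION ALGORITHM FOR LINEAR IPMS

A linear IPM depends only on the mean. It is therefore enough to evolve one record and return $m$ copies of it. Any other dataset with the same mean has the same error.

### 4.1 Warm-up: one soft comparison makes progress

Given candidates $v^1,v^2$, a *soft comparison* at inverse temperature $\beta$ selects an index $\iota\in\{1,2\}$ with $\Pr(\iota=i)\propto e^{-\beta H(v^i)}$. This is the exponential mechanism (McSherry & Talwar, 2007) on two outcomes.

**Lemma 4.1 (Progress).** *Let $y\in\mathcal X$, $r=y-\mu$, and $b=2\sqrt\nu\beta\sigma$. Let $(\xi^1,\xi^2)$ be a $\nu$-pair, and let $v^i\in\mathcal X$ lie within distance $\eta\ge0$ of $\Pi(y+\sigma\xi^i)$. Then*

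$$\mathbb E\|v^\iota-\mu\|^2\le\|r\|^2+d\sigma^2-\frac{2\nu\beta\sigma^2\|r\|^2}{1+b\|r\|}+2D\eta.$$

*The bound also holds with $\eta=0$ for any $y\in\mathbb R^d$ and unprojected candidates $v^i=y+\sigma\xi^i$.*

The proof is in Appendix A.3. When $b\|r\|$ is small, the lemma drives the squared error down to about $d/(2\nu\beta)$. This suggests increasing $\beta$ slowly.

### 4.2 Private mean matching via pairwise selection

Fix $\rho>0$, $\kappa\in(0,1]$, $\nu\in\{\frac12,1\}$, and a positive integer $A$. Set

$$\alpha^2=(1+\kappa)^3\frac{dD^2}{2\nu\rho n^2},\qquad J=\max\{0,\lceil\log(D^2/\alpha^2)\rceil\},\qquad \alpha_0^2=e^J\alpha^2.$$

Divide the rounds $t=0,\dots,T-1$ into consecutive epochs $\mathcal T_J,\dots,\mathcal T_1$, where $\mathcal T_j$ has $N_j=A(d+j)$ rounds. For $t\in\mathcal T_j$, put

$$\gamma_t=\frac1{N_j},\quad \alpha_{t+1}^2=e^{-\gamma_t}\alpha_t^2,\quad \sigma_t^2=\frac{\gamma_t\alpha_t^2}{d},\quad \beta_t=\frac{(1+\kappa)d}{\nu\alpha_t^2},\quad b_t=2\sqrt\nu\beta_t\sigma_t.$$

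Finally, let $B_j=\sum_{t\in\mathcal T_j}b_t^2$. The whole schedule is deterministic and public.

> **Algorithm 1** Pairwise private evolution
>
> **Require:** sensitive dataset $S$, public $y_0\in\mathcal X$, output size $m$, and the schedule above.
>
> For $j=J,\dots,1$, set $G\leftarrow0\in\mathbb R^{d\times d}$, and for each $t\in\mathcal T_j$:
>
> 1. Draw a fresh $\nu$-pair and set $v^i=\Pi(y_t+\sigma_t\xi_t^i)$ for $i=1,2$.
> 2. Set $g_t=\beta_t(v^1-v^2)$.
> 3. If $\|G+g_tg_t^\top\|_{\rm op}>(1+\kappa)B_j$, *skip* the round and set $y_{t+1}=y_t$.
> 4. Otherwise, add $g_tg_t^\top$ to $G$, sample $\iota$ with $\Pr(\iota=i)\propto e^{-\beta_tH(v^i)}$, and set $y_{t+1}=v^\iota$.
>
> **Return** $S_T$, consisting of $m$ copies of $y_T$.

The algorithm is selection-only, and $S$ enters only through the choice of $\iota$. Each round needs two projections and one eigenvalue test.

**Theorem 4.1 (Optimal private evolution).** *For every $\kappa\in(0,1]$ there is an integer $A$, depending only on $\kappa$, such that the following hold for all $d,n,m,\rho,\nu$, all $y_0\in\mathcal X$, and all $S\in\mathcal X^n$.*

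1. ***Privacy.*** *Algorithm 1 is both $\rho$-zCDP and $(14\sqrt{Ad\rho},0)$-DP, even if all candidates and iterates are published.*
2. ***Accuracy.***
$$\mathbb E\|m(S_T)-m(S)\|^2\le(1+\kappa)^5\frac{dD^2}{2\nu\rho n^2}.$$
3. ***Variations.*** *It draws $2T\le2AJ(d+J)$ variations.*

*These conclusions persist if a procedure with no access to $S$ replaces each candidate in step 1 by a point of $\mathcal X$ within distance $\eta=\kappa\alpha^2/(2DT)$ of it.*

The proof is in Appendix A.4. Taking $\kappa=1$ and either $\rho=\varepsilon^2/(6\log(1/\delta))$ or $\rho=\varepsilon^2/(196Ad)$ gives the following.

**Corollary 4.1.** *With two independent Gaussian variations per round, Algorithm 1 achieves*

$$\big(\mathbb E\|m(S_T)-m(S)\|^2\big)^{1/2}\le\begin{cases}CD\sqrt{d\log(1/\delta)}/(n\varepsilon)&\text{under }(\varepsilon,\delta)\text{-DP, for }\varepsilon\le\log(1/\delta),\\ CDd/(n\varepsilon)&\text{under }(\varepsilon,0)\text{-DP}.\end{cases}$$

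**Optimality.** Take $\nu=1$. As $n\to\infty$, the ratio of the accuracy bound to (1) tends to $(1+\kappa)^5(e^{2\rho}-1)/(2\rho)$. This tends to $1$ as $\kappa,\rho\to0$. On the unit ball, for fixed $\kappa$ and $e^{-d}\le\alpha\le1/8$, the algorithm draws $O(d\log(1/\alpha))$ variations. This matches Proposition 3.2.

### 4.3 Smaller query classes give dimension-free rates

The Euclidean error is tight for the full linear class, but it can be wasteful for a smaller one. Define the Gaussian width $w(\mathcal A)=\mathbb E\sup_{a\in\mathcal A}|\langle a,\xi\rangle|$, where $\xi\sim N(0,I_d)$. We obtain a bound in terms of $w(\mathcal A)$ by letting the iterates leave $\mathcal X$ and restoring feasibility once, at the end.

**Theorem 4.2 (Gaussian-width rate).** *Run Algorithm 1 without projections, with $\kappa=1$, a sufficiently large universal $A$, and $J=\max\{0,\lceil\log(dD^2/\alpha^2)\rceil\}$. Let $S'$ consist of copies of a minimizer of $\sup_{a\in\mathcal A}|\langle a,y-y_T\rangle|$ over $y\in\mathcal X$. Then the privacy guarantees of Theorem 4.1 hold, and*

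$$\mathbb E\,D_{\mathcal F_{\mathcal A}}(S,S')\le C\,\frac{D\,w(\mathcal A)}{n\sqrt\rho}.$$

For $k$ queries of norm at most one, the error is $O(D\sqrt{\log(2k)}/(n\sqrt\rho))$, with no dependence on $d$. The proof is in Appendix A.5.

## 5 PAIRWISE SELECTION EXTENDS BEYOND LINEAR QUERIES

Let $\phi:\mathcal X\to\mathbb R^p$ be $L$-Lipschitz, with image of diameter at most $\Delta$. The class $\mathcal F_\phi=\{\langle a,\phi(\cdot)\rangle:\|a\|\le1\}$ induces the IPM $\|\phi(S)-\phi(S')\|$.

Anonymous (2026) showed that matching two quadratic queries on a box is NP-hard, so we make a computational assumption. Call $\phi$ *tractable* if it can be evaluated in polynomial time and, given a unit vector $a$ and $\omega>0$, one can find $x\in\mathcal X$ with

$$\langle a,\phi(x)\rangle\ge\max_{x'\in\mathcal X}\langle a,\phi(x')\rangle-\omega\Delta$$

in time $\mathrm{poly}(d,p,1/\omega)$.

The variations need not be Gaussian. Call a law $Q$ *$s$-spread* if $Q(\|\xi\|\le1,\ \langle\xi,u\rangle\ge s)\ge s$ for every unit vector $u$. This resembles the reachability condition of McMillan et al. (2026). The Gaussian $N(0,I_d/(16d))$ is $1/(11\sqrt d)$-spread, because $\Pr(\|\xi\|>1)\le1/16$ and $\Pr(\langle\xi,u\rangle\ge1/(4\sqrt d))>0.158$.

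**Theorem 5.1 (Nonlinear queries).** *Fix $\kappa\in(0,1]$, a tractable $\phi$, and an $s$-spread variation law. There is a selection-only algorithm that uses $S$ only in soft comparisons between two synthetic datasets, with objective $\frac12D_{\mathcal F_\phi}(S,\cdot)^2$. It is $\rho$-zCDP and $(14\sqrt{Ap\rho},0)$-DP, and*

$$\mathbb E\,D_{\mathcal F_\phi}(S,S_T)^2\le(1+\kappa)^5\frac{p\Delta^2}{2\rho n^2}.$$

*Its population size and expected running time are polynomial in $d,p,n,\rho,1/s$, and $\log(2+LD/\Delta)$, counting each projected variation as one operation.*

The algorithm runs Algorithm 1 on the convex hull of $\phi(\mathcal X)$. Between private comparisons, it computes public target records by maximizing queries, and it evolves two copies of the population toward those targets. The quality of the API thus affects the running time but not the error bound. The proof is in Appendix A.6.

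**Quadratic queries on the ball.** On the unit ball, take $\phi(x)=(x,xx^\top)$. The queries are $\langle a,x\rangle+x^\top Mx$ with $\|a\|^2+\|M\|_F^2\le1$, convex or not. Maximizing one is a trust-region problem, which can be solved to additive accuracy in polynomial time (Hazan & Koren, 2016). Since $p\le2d^2$ and $\Delta^2\le6$, the error is $O(d/(n\sqrt\rho))$.

This order is optimal for $d\ge2$, $\rho\le1$, and large $n$. To see this, apply Proposition 3.1 to $x\mapsto xx^\top$ with the pairs $(e_i\pm e_j)/\sqrt2$, $i<j$. These give $q=\binom d2$ and $\ell=\sqrt2$.

**The quadratic lower-bound instance.** The three queries that defeat direct evolution in Anonymous (2026, Theorem 3.1) map $[-1,1]^d$ to $[0,1]$. They are affine functions of $z$, $z^2$, and $\|x\|^2$, where $z=\langle\theta,x\rangle/d$ for a sign vector $\theta$. For fixed $z$, the norm is smallest at $z\theta$ and largest at a point with at most one coordinate outside $\{\pm1\}$. Maximizing any combination of the queries is therefore a one-dimensional search. Theorem 5.1 gives error $O(1/(n\sqrt\rho))$ in polynomial time.

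**Smooth queries.** Fix integers $k$ and $d$ with $2\le k<d/2$. Let $\mathcal F_k$ contain the functions on $[-1,1]^d$ whose derivatives of order at most $k$ are bounded by one. Let $\overline T_K$ be the normalized tensor Chebyshev polynomials, which satisfy $|\overline T_K|\le2^{d/2}$. For $M\ge k$, put $\phi=(\overline T_K/\|K\|^k)_{K\in\{0,\dots,M\}^d\setminus\{0\}}$. Ding et al. (2026a, Theorem 9) prove

$$D_{\mathcal F_k}(S,S')\le C_{d,k}\big(M^{-k}+\|\phi(S)-\phi(S')\|\big).$$

Here $p=O_d(M^d)$ and $\Delta^2=O_{d,k}(M^{d-2k})$. For fixed $d$, grid search makes $\phi$ tractable. For $n\sqrt\rho\ge1$, taking $M=\max\{k,\lceil(n\sqrt\rho)^{1/d}\rceil\}$ gives error $O_{d,k}((n\sqrt\rho)^{-k/d})$. Thus PE attains the minimax exponent established in that paper.

## 6 CONCLUSION

For linear queries, a sequence of two-way private choices is asymptotically as accurate as the best private mechanism. It needs neither reconstruction nor large variation pools. The same private step handles tractable nonlinear classes.

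The constant $A$ is not optimized, and we report no experiments. Our analysis of independent pairs loses a factor of two in squared error. The nonlinear extension needs a public maximization routine, and its bound is not optimal for every feature map or sample size. It remains open whether local selection alone can replace that routine at the same rate.

## REFERENCES

Anonymous. Private evolution for IPM optimization: Limits and alternatives. Under review at ICLR 2027, 2026.

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

D. Brockhoff, A. Auger, N. Hansen, D. Arnold, and T. Hohm. Mirrored sampling and sequential selection for evolution strategies. *PPSN*, 2010.

M. Bun and T. Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. *TCC*, 2016.

M. Bun, J. Ullman, and S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. *STOC*, 2014.

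M. Cesar and R. Rogers. Bounding, concentrating, and truncating: Unifying privacy loss composition for data analytics. *ALT*, 2021.

D. Chapman and H. Robbins. Minimum variance estimation without regularity assumptions. *Annals of Mathematical Statistics*, 1951.

R. Ding, Y. He, and Y. Zhu. Minimax optimal differentially private synthetic data for smooth queries. arXiv:2602.01607, 2026a.

R. Ding, Y. He, and Y. Zhu. Differentially private synthetic data via generalized moment matching. arXiv:2610.30196, 2026b.

V. Feldman and T. Zrnic. Individual privacy accounting via a Rényi filter. *NeurIPS*, 2021.

J. Fitzsimons. Pure-DP statistical query release at the conjectured square-root rate. arXiv:2607.20418, 2026.

T. González, G. Fanti, and A. Ramdas. Private evolution converges. *NeurIPS*, 2025.

B. Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. *Advances in Applied Probability*, 1982.

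M. Hardt and K. Talwar. On the geometry of differential privacy. *STOC*, 2010.

E. Hazan and T. Koren. A linear-time algorithm for trust region problems. *Mathematical Programming*, 2016.

J. Jägersküpper. Lower bounds for hit-and-run direct search. *SAGA*, 2007.

M. Jaggi. Revisiting Frank–Wolfe: Projection-free sparse convex optimization. *ICML*, 2013.

Z. Lin, S. Gopi, J. Kulkarni, H. Nori, and S. Yekhanin. Differentially private synthetic data via foundation model APIs 1: Images. arXiv:2305.15560, 2023.

A. McMillan, K. Talwar, and F. Zhou. Understanding private evolution as learning-augmented clustering. arXiv:2609.36678, 2026.

F. McSherry and K. Talwar. Mechanism design via differential privacy. *FOCS*, 2007.

R. Rogers, A. Roth, J. Ullman, and S. Vadhan. Privacy odometers and filters: Pay-as-you-go composition. *NeurIPS*, 2016.

T. Steinke and J. Ullman. Between pure and approximate differential privacy. *Journal of Privacy and Confidentiality*, 2016.

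R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

J. Zhang, X. Xiao, Y. Yang, Z. Zhang, and M. Winslett. PrivGene: Differentially private model fitting using genetic algorithms. *SIGMOD*, 2013.

L. Zhang, B. Li, K. Thekumparampil, S. Oh, and N. He. DPZero: Private fine-tuning of language models without backpropagation. *ICML*, 2024.

## A MISSING PROOFS

We use four standard facts. The first is from Boucheron et al. (2013, Theorems 5.5–5.6). The others are from Vershynin (2018, Sections 2.5–2.6, 4.2–4.4, and 8.6).

- **(F1)** If $f$ is $\ell$-Lipschitz and $\xi$ is standard Gaussian, then $X=f(\xi)-\mathbb Ef(\xi)$ satisfies $\mathbb Ee^{\theta X}\le e^{\theta^2\ell^2/2}$ and $\Pr(|X|>x)\le2e^{-x^2/(2\ell^2)}$.
- **(F2)** If $\Pr(|X-x_0|>x)\le4e^{-x^2/(2\ell^2)}$ for some $x_0$ and all $x>0$, then $\mathbb Ee^{\theta(X-\mathbb EX)}\le e^{C\theta^2\ell^2}$.
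- **(F3)** For $0<\epsilon<\frac12$, the unit sphere has an $\epsilon$-net of size at most $(1+2/\epsilon)^d$. For symmetric $M$, the maximum of $|u^\top Mu|$ over this net is at least $(1-2\epsilon)\|M\|_{\rm op}$.
- **(F4)** If a centered random vector $X$ has subgaussian norm $\|\langle u,X\rangle\|_{\psi_2}\le K$ for all unit $u$, then $\mathbb E\sup_{a\in\mathcal A}|\langle a,X\rangle|\le CKw(\mathcal A)$. This is Talagrand's comparison inequality.

### A.1 Proof of Proposition 3.1

Write $\phi(x_j)-\phi(x_j')=\ell u_j$, $k=\lfloor n/q\rfloor$, and $\chi=\sqrt{e^{2\rho}-1}$. Let $\mathcal R$ be the supremum in the statement, which we may assume is finite.

For $z\in\{0,\dots,k\}^q$, let $S_z$ contain $z_j$ copies of $x_j$ and $k-z_j$ copies of $x'_j$ for each $j$, together with fixed padding. On input $S_z$, define

$$f_j(z)=\mathbb E\langle u_j,\phi(S')\rangle,\qquad s_j(z)^2=\mathbb E\langle u_j,\phi(S')-\phi(S_z)\rangle^2.$$

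Orthonormality gives $\sum_js_j(z)^2\le\mathcal R^2$.

The datasets $S_z$ and $S_{z+e_j}$ are neighbors. Privacy at Rényi order two bounds the chi-squared divergence of their output laws by $\chi^2$. By Cauchy–Schwarz,

$$f_j(z+e_j)-f_j(z)\le\chi s_j(z).$$

As $z_j$ goes from $0$ to $k$, the quantity $\langle u_j,\phi(S_z)\rangle$ increases by $k\ell/n$. The bias at each endpoint is at most $\mathcal R$, so

$$\frac{k\ell}{n}-2\mathcal R\le\chi\sum_{z_j=0}^{k-1}s_j(z).$$

Divide by $k$, average the other coordinates over $\{0,\dots,k-1\}$, and sum over $j$. This gives $q(\ell/n-2\mathcal R/k)\le\chi\sqrt q\,\mathcal R$, which rearranges to the claim. ∎

### A.2 Proof of Proposition 3.2

Let $\tau(y)=\operatorname{dist}(\mu,\operatorname{span}\{y\})^2$. Let $W_i$ be the minimum of $\tau$ over all records seen after $i$ draws, so that $W_0=1$.

Projection onto the ball only rescales a vector. Hence $\Pi(y\pm\sigma\xi)\in\operatorname{span}\{y,\xi\}$ at every scale. The space $y^\perp$ has dimension $d'\ge d-1$. Decomposing $\xi$ within this space gives

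$$\operatorname{dist}(\mu,\operatorname{span}\{y,\xi\})^2=\frac{\tau(y)}{1+Z^2/Y},$$

where $Z\sim N(0,1)$ and $Y\sim\chi^2_{d'-1}$ are independent. Thus $W_i\ge W_{i-1}/(1+Z^2/Y)$.

Since $\mathbb E\log(1+Z^2/Y)\le1/(d'-3)\le1/(d-4)$, we have $\mathbb E\log W_N\ge-N/(d-4)$. Jensen's inequality gives $\mathbb EW_N\ge e^{-N/(d-4)}$.

Every $y$ in the ball satisfies $\langle\mu,y\rangle\le\sqrt{1-\tau(y)}\le1-\tau(y)/2$. Averaging over $S'$ gives

$$\|m(S')-\mu\|\ge1-\langle\mu,m(S')\rangle\ge W_N/2.\qquad∎$$

### A.3 Proof of Lemma 4.1

The function $h(x)=x^2/(1+|x|)$ is convex and 1-Lipschitz. Also $h(x)\le x\tanh x$, because $e^{2x}\ge1+2x$ gives $\tanh x\ge x/(1+x)$ for $x\ge0$. Define

$$\Gamma(s_1,s_2)=\frac{s_1+s_2}{2}-\frac1\beta h\Big(\frac{\beta(s_1-s_2)}2\Big).$$

Since $h$ is 1-Lipschitz, $\Gamma$ is nondecreasing in each argument. Adding a constant to both arguments adds that constant to $\Gamma$.

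Put $s_i=H(v^i)$. Conditionally on the candidates, the expected objective of the winner is

$$\frac{s_1+s_2}2-\frac{s_1-s_2}2\tanh\frac{\beta(s_1-s_2)}2\le\Gamma(s_1,s_2).$$

Let $F_i=H(y+\sigma\xi^i)$. Projection does not increase the distance to $\mu\in\mathcal X$, and $H$ is $D$-Lipschitz on $\mathcal X$. Hence $s_i\le F_i+D\eta$. For unprojected candidates, $s_i=F_i$. In both cases,

$$\mathbb EH(v^\iota)\le\mathbb E\,\Gamma(F_1,F_2)+D\eta.$$

We have $\mathbb EF_i=\frac12(\|r\|^2+d\sigma^2)$ and

$$\frac{\beta(F_1-F_2)}2=\frac b2\big\langle\xi,\ r+\sigma\sqrt{1-\nu}\,\zeta\big\rangle.\tag{2}$$

Put $x=b\|r\|/2$ and let $Z\sim N(0,1)$. Apply Jensen's inequality first over $\zeta$, and then under the probability measure with density $Z^2$ relative to the law of $Z$:

$$\mathbb Eh\Big(\frac{\beta(F_1-F_2)}2\Big)\ge\mathbb Eh(xZ)=x^2\,\mathbb E\frac{Z^2}{1+x|Z|}\ge\frac{x^2}{1+x\mathbb E|Z|^3}\ge\frac{x^2}{1+2x}.$$

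The lemma follows because $2x^2/\beta=2\nu\beta\sigma^2\|r\|^2$. ∎

### A.4 Proof of Theorem 4.1

If $J=0$, the output is public and its error is at most $D\le\alpha$. Assume $J\ge1$. The bound on $T$ is immediate.

We allow perturbed candidates throughout. Since $\alpha<D$ and $1/T\le\gamma_t$,

$$2D\eta\le\kappa\gamma_t\alpha^2,\qquad\eta\le\kappa\gamma_t\alpha/2.\tag{3}$$

The schedule has $\alpha_0\ge D$ and $\alpha_T=\alpha$. During epoch $j$, the value $\alpha_t^2$ falls from $e^j\alpha^2$ to $e^{j-1}\alpha^2$. Also,

$$\nu\beta_t\sigma_t^2=(1+\kappa)\gamma_t,\qquad b_t^2=\frac{4(1+\kappa)^2d\gamma_t}{\nu\alpha_t^2}\le\frac{32d\gamma_t}{\alpha_t^2}.\tag{4}$$

We take $A\ge144$ and increase it below as a function of $\kappa$ alone.

**Privacy.** We have $\gamma_t\alpha_t^{-2}\le\alpha_{t+1}^{-2}-\alpha_t^{-2}$. Summing (4) over an epoch therefore gives

$$(1+\kappa)B_j\le\frac{8\rho n^2}{D^2}(e^{1-j}-e^{-j}).$$

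Fix two neighboring datasets and let $u$ be the difference of their means, so $\|u\|\le D/n$. Condition on all randomness except the selection coins. This randomness is independent of the data. The candidates and the skip decision in round $t$ are now functions of the earlier selected indices.

Put $W_t=\langle g_t,u\rangle$ if round $t$ is not skipped, and $W_t=0$ otherwise. Step 3 guarantees, on every transcript, that

$$\sum_{t\in\mathcal T_j}W_t^2\le8\rho(e^{1-j}-e^{-j}),\qquad\text{and hence}\qquad\sum_tW_t^2\le8\rho.\tag{5}$$

In a round that is not skipped, let $p_t,p_t'$ be the laws of $\iota$ under the two datasets. The log-odds of $\iota=1$ equal $\langle g_t,\mu\rangle$ plus a public term. So the two values of $\log(p_t/p_t')$ differ by $|W_t|$.

Let $\Lambda(\lambda)=\log\sum_ip_t(i)^\lambda p_t'(i)^{1-\lambda}$. Its second derivative is a variance of $\log(p_t/p_t')$, so it is at most $W_t^2/4$. Thus $\Lambda(\lambda)-\lambda(\lambda-1)W_t^2/8$ is concave. It vanishes at $0$ and $1$, so it is nonpositive for $\lambda>1$.

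Summing over the selected indices, starting with the last, gives

$$\sum_{\text{transcripts}}P^\lambda(P')^{1-\lambda}\exp\Big(-\frac{\lambda(\lambda-1)}8\sum_tW_t^2\Big)\le1,$$

where $P,P'$ are the transcript probabilities. By (5), $\sum P^\lambda(P')^{1-\lambda}\le e^{\lambda(\lambda-1)\rho}$. Averaging over the conditioned randomness proves $\rho$-zCDP.

The logarithm of the logistic function is 1-Lipschitz, so $|\log(p_t/p'_t)|\le|W_t|$. By (5) and Cauchy–Schwarz within each epoch,

$$\Big|\log\frac P{P'}\Big|\le\sum_j\sqrt{8\rho N_je^{1-j}}\le\sqrt{8Ad\rho}\sum_{j\ge1}\sqrt{(1+j)e^{1-j}}\le14\sqrt{Ad\rho},$$

since the last series is less than $4.8$. This proves pure DP.

**Error on regular runs.** Let $\mathcal H_t$ be the history before round $t$, and let $r_t=y_t-\mu$. For the analysis, sample $\iota$ in skipped rounds too, and set $r^*_{t+1}=v^\iota-\mu$.

Call round $t$ *regular* if $b_t\|r_t\|\le\kappa$ and the round is not skipped. Let $E_t\in\mathcal H_t$ be the event that all rounds before $t$ are regular. For every function $\Psi\ge0$,

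$$\Psi(r_{t+1})\mathbf 1_{E_{t+1}}\le\Psi(r^*_{t+1})\,\mathbf 1_{E_t}\mathbf 1\{b_t\|r_t\|\le\kappa\}.\tag{6}$$

When $b_t\|r_t\|\le\kappa$, Lemma 4.1, (3), and (4) give

$$\mathbb E[\|r^*_{t+1}\|^2\mid\mathcal H_t]\le(1-2\gamma_t)\|r_t\|^2+(1+\kappa)\gamma_t\alpha_t^2.\tag{7}$$

Since $(1-\gamma_t)\alpha_t^2\le\alpha_{t+1}^2$, induction using (6) and (7) yields

$$\mathbb E[\|r_t\|^2\mathbf 1_{E_t}]\le(1+\kappa)\alpha_t^2.\tag{8}$$

To control the other runs we need a tail bound. We state it in a form that also serves Theorem 4.2.

**Lemma A.1.** *Let $P$ be an orthogonal projection of rank $k\ge1$, with $k=d$ or $\eta=0$. Suppose that $\alpha_0^2\ge dD^2/k$ and that, whenever $b_t\|r_t\|\le\kappa$,*

$$\mathbb E[\|Pr^*_{t+1}\|^2\mid\mathcal H_t]\le(1-2\gamma_t)\|Pr_t\|^2+2\gamma_t\alpha_t^2k/d.$$

*Put $z_t=(1+d\|Pr_t\|^2/(k\alpha_t^2))^{1/2}$. There is a universal $C_1$ such that, for all $t\le T$ and $x\ge2C_1$,*

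$$\Pr(E_t,\ z_t\ge x)\le e^{-kx^2/(16C_1)}.$$

*Proof.* Condition on a history with $b_t\|r_t\|\le\kappa$, and write $\gamma=\gamma_t$. Define

$$\psi(v)=\Big(1+\frac{d\|P(v-\mu)\|^2}{k\alpha_{t+1}^2}\Big)^{1/2},\qquad z^*=\psi(v^\iota).$$

Since $e^\gamma(1-2\gamma)\le1-\gamma$ and $2e^\gamma\le3$, the hypothesis gives $\mathbb E(z^*)^2\le(1-\gamma)z_t^2+4\gamma$. By concavity of the square root and $z_t\ge1$,

$$\mathbb Ez^*\le(1-\gamma/2)z_t+2\gamma.$$

The variables $Z_i=\psi(\Pi(y_t+\sigma_t\xi^i_t))$ have a common mean $\bar z$. Each is an $\ell$-Lipschitz function of a standard Gaussian, with $\ell^2=\gamma e^\gamma/k\le2\gamma/k$.

Because $|Z_\iota-\bar z|\le\max_i|Z_i-\bar z|$, (F1) and a union bound show that (F2) applies to $Z_\iota$. Moreover, $|z^*-Z_\iota|\le\gamma/2$ by (3). For $\theta\ge0$ we obtain

$$\mathbb E[e^{\theta z^*}\mid\mathcal H_t]\le\exp\big((1-\gamma/2)\theta z_t+3\gamma\theta+C\gamma\theta^2/k\big).$$

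Let $M_t=\mathbb E[e^{\theta z_t}\mathbf 1_{E_t}]$ and $C_1=\max\{6,2C\}$. By (6) and Jensen's inequality,

$$M_{t+1}\le M_t^{1-\gamma_t/2}\exp\Big(\frac{\gamma_t}2\big(C_1\theta+C_1\theta^2/k\big)\Big).$$

As $z_0\le\sqrt2$, induction gives $M_t\le\exp(C_1\theta+C_1\theta^2/k)$. Markov's inequality with $\theta=kx/(4C_1)$ completes the proof. ∎

**Large residuals are rare.** By (7), Lemma A.1 applies with $P=I_d$. In particular,

$$\mathbb E[\|r_t\|^4\mathbf 1_{E_t}]\le C\alpha_t^4.\tag{9}$$

Let $t\in\mathcal T_j$. If $b_t\|r_t\|>\kappa$, then (4) gives $z_t\ge\kappa\sqrt{N_j/(32d)}$. This threshold is at least $\kappa\sqrt{A/32}$, which exceeds $2C_1$ for large $A$. Therefore

$$\Pr(E_t,\ b_t\|r_t\|>\kappa)\le e^{-c\kappa^2N_j}.\tag{10}$$

**Skipped rounds are rare.** Let $\bar g_t=\beta_t(\Pi(y_t+\sigma_t\xi^1_t)-\Pi(y_t+\sigma_t\xi_t^2))$. Fix a unit vector $u$ and put $U_t=\langle u,\bar g_t\rangle/b_t$.

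Given $\mathcal H_t$ and $\zeta$, the variable $U_t$ is an odd, 1-Lipschitz function of $\xi$. By (F1), $\mathbb E[e^{\theta U_t}\mid\mathcal H_t]\le e^{\theta^2/2}$. Averaging over $\theta\sim N(0,2\lambda)$ gives, for $0<\lambda<\frac12$,

$$\mathbb E[e^{\lambda U_t^2}\mid\mathcal H_t]\le(1-2\lambda)^{-1/2}\le e^{\lambda/(1-2\lambda)}.$$

In epoch $j$, the weights $\omega_t=b_t^2/\max_{s\in\mathcal T_j}b_s^2$ lie in $[1/e,1]$. Their sum $\Omega$ is at least $N_j/e$. Take $\lambda=\kappa/10$, so that $(1-2\lambda)^{-1}\le1+\kappa/4$. Iterating the last display with parameters $\lambda\omega_t$ and applying Markov's inequality gives

$$\Pr\Big(\sum_{t\in\mathcal T_j}\langle u,\bar g_t\rangle^2>(1+\kappa/2)B_j\Big)\le e^{-\lambda\kappa\Omega/4}\le e^{-\kappa^2N_j/110}.$$

Apply (F3) with $\epsilon=\kappa/16$. Outside an event of probability $(33/\kappa)^de^{-\kappa^2N_j/110}$,

$$\Big\|\sum_{t\in\mathcal T_j}\bar g_t\bar g_t^\top\Big\|_{\rm op}\le\frac{1+\kappa/2}{1-\kappa/8}B_j\le(1+3\kappa/4)B_j.$$

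By (3), $\|g_t-\bar g_t\|\le2\beta_t\eta\le\kappa b_t/\sqrt A$. The matrix with columns $(g_t)_{t\in\mathcal T_j}$ thus has operator norm at most

$$\big(\sqrt{1+3\kappa/4}+\kappa/\sqrt A\big)\sqrt{B_j}\le\sqrt{(1+\kappa)B_j}.$$

In that case no round of epoch $j$ is skipped. Since $N_j\ge Ad$, the factor $(33/\kappa)^d$ is absorbed when $A$ is large. Together with (10), this gives

$$\Pr(E_t\setminus E_{t+1})\le2e^{-c\kappa^2N_j}\qquad(t\in\mathcal T_j).\tag{11}$$

**Error on irregular runs.** Every round $s$, regular or not, satisfies

$$\|r_{s+1}\|\le\|r_s\|+\sigma_s(\|\xi_s^1\|+\|\xi_s^2\|)+\eta.$$

The added terms have $L^4$ norm at most $C\sqrt{\gamma_s}\,\alpha_s$. For $t\in\mathcal T_j$, Minkowski's inequality and (9) give

$$\big(\mathbb E[\|r_T\|^4\mathbf 1_{E_t}]\big)^{1/4}\le C\sum_{i\le j}\sqrt{N_i}\,e^{i/2}\alpha\le C\sqrt{N_j}\,e^{j/2}\alpha.$$

Split $E_T^c$ according to the first irregular round. By Cauchy–Schwarz, (11), and $d\le N_j$,

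$$\mathbb E[\|r_T\|^2\mathbf 1_{E_T^c}]\le C\alpha^2\sum_jN_j^2e^je^{-c\kappa^2N_j/2}\le\frac{C\alpha^2}d\sum_jN_j^3e^je^{-c\kappa^2N_j/2}.$$

Since $N_j\ge Aj$, each summand is at most $e^{-c\kappa^2Aj/4}$ once $A$ is large in terms of $\kappa$. Increasing $A$ once more gives

$$\mathbb E[\|r_T\|^2\mathbf 1_{E_T^c}]\le\kappa\alpha^2/d.\tag{12}$$

Adding (8) and (12) yields $\mathbb E\|r_T\|^2\le(1+2\kappa)\alpha^2\le(1+\kappa)^2\alpha^2$, as claimed. ∎

### A.5 Proof of Theorem 4.2

Appendix A.4 remains valid with $\Pi$ replaced by the identity and $\eta=0$. Apart from (3), which is now trivial, it used the choice of $J$ only through $\alpha_0\ge D$. Hence the privacy bounds, Lemma A.1, and (12) all hold. We now also have $\alpha_0^2\ge dD^2$.

We verify the drift hypothesis of Lemma A.1 for rank-one projections. Condition on a history with $b_t\|r_t\|\le1$ and drop the index $t$. The law of $\xi^\iota$ is invariant under orthogonal maps fixing $r$. Thus $\sigma\mathbb E\xi^\iota=-\lambda r$ for a scalar $\lambda$. If $r=0$, we may take $\lambda=\gamma$. Otherwise, put

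$$X=\tfrac b2\langle\xi,r\rangle,\qquad Y=\tfrac b2\sigma\sqrt{1-\nu}\,\langle\xi,\zeta\rangle.$$

By (2), $\mathbb E[\xi^\iota\mid\zeta,\xi]=\sqrt{1-\nu}\,\zeta-\sqrt\nu\,\xi\tanh(X+Y)$. Hence

$$\lambda\|r\|^2=\beta^{-1}\mathbb E[X\tanh(X+Y)].$$

Given $\xi$, the variable $Y$ is symmetric. The function $x\mapsto\mathbb E[\tanh(x+Y)\mid\xi]$ is therefore odd, with derivative at least $1-x^2-\mathbb E[Y^2\mid\xi]$. It follows that

$$\begin{aligned}\mathbb E[X\tanh(X+Y)]&\ge\mathbb EX^2-\tfrac13\mathbb EX^4-\mathbb E[X^2Y^2]\\&=\frac{b^2\|r\|^2}4\Big(1-\frac{b^2\|r\|^2}4-\frac{b^2\sigma^2(1-\nu)(d+2)}4\Big).\end{aligned}$$

By (4) with $\kappa=1$, we have $b^2/(4\beta)=2\gamma$ and $b^2\sigma^2\le32\gamma^2$. Therefore $\lambda\ge2\gamma(\frac34-12/A^2)\ge\gamma$.

For a unit vector $u$, we also have $\mathbb E\langle u,\xi^\iota\rangle^2\le\sum_i\mathbb E\langle u,\xi^i\rangle^2=2$. Consequently,

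$$\mathbb E\langle u,r+\sigma\xi^\iota\rangle^2\le(1-2\gamma)\langle u,r\rangle^2+2\sigma^2.$$

This is the required hypothesis for $P=uu^\top$.

Lemma A.1 now shows that $V=r_T\mathbf 1_{E_T}$ satisfies $\|\langle u,V\rangle\|_{\psi_2}\le C\alpha/\sqrt d$ for every unit $u$. In particular, $\|\mathbb EV\|\le C\alpha/\sqrt d$. Apply (F4) to $V-\mathbb EV$, and use (12) on $E_T^c$. Since $\sup_{a\in\mathcal A}\|a\|\le\sqrt{\pi/2}\,w(\mathcal A)$, we get

$$\mathbb E\sup_{a\in\mathcal A}|\langle a,r_T\rangle|\le\frac{C\alpha\,w(\mathcal A)}{\sqrt d}\le\frac{C D\,w(\mathcal A)}{n\sqrt\rho}.$$

The point $\mu$ is feasible for the final minimization. By the triangle inequality, that step at most doubles the error. ∎

### A.6 Proof of Theorem 5.1

Apply Theorem 4.1 with $\nu=1$ to the domain $\mathcal M=\operatorname{conv}\phi(\mathcal X)\subset\mathbb R^p$, which has diameter at most $\Delta$. The sensitive records are the images under $\phi$ of those in $S$. The state is $y_t=\phi(S_t)$, where $S_t\in\mathcal X^m$ is the current population and $S_0$ is public.

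Let $\eta$ be the tolerance in that theorem. The ratio $\Delta/\eta$ is polynomial in $p$ and $n^2\rho$.

In round $t$, draw a public $\xi_t\sim N(0,I_p)$. For each $v=y_t\pm\sigma_t\xi_t$, we evolve a copy of $S_t$, without using $S$, into a dataset $P$ with

$$\|\phi(P)-\Pi_{\mathcal M}(v)\|\le\eta.\tag{13}$$

The two vectors $\phi(P)$ are admissible candidates in Theorem 4.1, and $H(\phi(P))=\frac12D_{\mathcal F_\phi}(S,P)^2$. Privacy and accuracy follow from that theorem. It remains to achieve (13) efficiently.

**Public targets.** We use Frank–Wolfe with approximate subproblems (Jaggi, 2013) and uniform weights. Let $f(z)=\frac12\|z-v\|^2$, $z^\star=\Pi_{\mathcal M}(v)$, and $z_0=y_t$. For $k=1,\dots,m$, find $\tilde x_k\in\mathcal X$ minimizing $\langle z_{k-1}-v,\phi(\cdot)\rangle$ to additive error $\eta^2/16$. Then set

$$z_k=(1-1/k)z_{k-1}+\phi(\tilde x_k)/k.$$

Since $\sigma_t\le\Delta$, we have $\|z_{k-1}-v\|\le\Delta(1+\|\xi_t\|)$. By tractability, each step takes polynomial expected time.

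Put $h_k=f(z_k)-f(z^\star)$. Convexity and the quadratic expansion of $f$ give

$$kh_k\le(k-1)h_{k-1}+\frac{\eta^2}{16}+\frac{\Delta^2}{2k}.$$

Hence $h_m\le\eta^2/16+\Delta^2(1+\log m)/(2m)$. This is at most $\eta^2/8$ for a suitable $m=\widetilde O(\Delta^2/\eta^2)$. Strong convexity gives $\|z_m-z^\star\|\le\eta/2$, and $z_m=\frac1m\sum_k\phi(\tilde x_k)$.

**Reaching the targets by selection.** This step is the nearest-neighbor contraction from Wasserstein analyses of PE (Lin et al., 2023; González et al., 2025), applied to public targets.

Suppose the $k$th record $x$ is at distance $r$ from $\tilde x_k$. Request a projected variation at scale $sr$, and keep it if it is closer to $\tilde x_k$. The law is $s$-spread, so with probability at least $s$,

$$\|\Pi(x+sr\xi)-\tilde x_k\|^2\le r^2-2s^2r^2+s^2r^2=(1-s^2)r^2.$$

Each request therefore multiplies the expected squared distance by at most $1-s^3$. Stop when the distance is at most $\eta/(2L)$. By Markov's inequality, more than $i$ requests are needed with probability at most $(2LD/\eta)^2e^{-s^3i}$. The expected number of requests is thus $O(s^{-3}\log(2+LD/\eta))$.

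Once all $m$ records have stopped, the Lipschitz property gives $\|\phi(P)-z_m\|\le\eta/2$, which proves (13). The procedure runs $2T$ times, so the total expected cost is polynomial in the stated parameters. ∎
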